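# Sharp Sample Complexity of Robustness Certificates in Gaussian Mixture Latent Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robustness certificate that relies on the structure of the data has to be learnt from samples. Emmanouilidis et al. (2026) gave a closed-form certificate for ELLIPS, the Bayes classifier of a Gaussian mixture, and an upper bound on the error of its learnt version. We determine how far that bound can be improved. Consider two well-conditioned Gaussian classes in dimension $d$ with separation of order $\sqrt d$. Estimating the closed-form radius of a random test point to accuracy $\epsilon$ takes $\Theta(d^2/\epsilon^2)$ samples. In contrast, the exact robust radius, which is never smaller, takes only $\Theta(d/\epsilon^2)$. Learning a classifier that attains the exact radius lies in between, at $\Theta(d^{3/2}/\epsilon)$ for $\epsilon\ge d^{-1/2}$. The lower bounds hold for all algorithms, the upper bounds have no logarithmic factors, and we also find the dependence on the separation. The linear rate comes from unbiased estimates of determinants, combined with the fact that a random test point keeps the dual certification problem away from its singularity.

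## 1 Introduction

Small perturbations of an input can change the prediction of an accurate classifier (Szegedy et al., 2014). Certified defenses respond by attaching to each prediction a radius within which it cannot change (Cohen et al., 2019). One line of work obtains such radii from the structure of the data distribution (Pal et al., 2023). In this spirit, Emmanouilidis et al. (2026) model the latent space of an encoder as a Gaussian mixture and classify with quadratic discriminant analysis, which they call ELLIPS. Their certificate is a formula in three quantities: a margin, a gradient norm and an extreme eigenvalue.

These quantities depend on unknown means and covariances. Emmanouilidis et al. therefore bound the difference between the learnt and the true certificate. Their bound has no matching lower bound, and it treats as constants some quantities that grow with the dimension. It also leaves open whether the statistical cost is inherent in certification or is caused by the formula. We ask:

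> *How many samples does it take to learn the robust radius of a Gaussian mixture classifier, and does a closed form make this easier or harder?*

**Key idea.** The closed form makes it harder. A change of a covariance in one hidden direction moves the extreme eigenvalue, and hence the certificate, long before the change can be detected. The exact radius is equally sensitive at special points. At a random test point, however, the gradient has a component along every direction of negative curvature. These components push the optimal Lagrange multiplier away from the extreme eigenvalue, by just enough to allow estimation at the parametric rate.

**Our approach.** We write the dual function of the exact certification problem as the root of a determinant. This determinant has an explicit unbiased estimator, whose relative error we bound by a Frobenius norm. The randomness of the test point controls that norm. The lower bounds use a hidden spike, a Gaussian prior on a precision matrix, and a transport inequality for the posterior predictive distribution.

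**Contributions.** Let $\Delta$ denote the separation between the classes.

1. *The limit for the closed form.* We find the minimax sample complexity of the ELLIPS certificate (Theorem 3.1).
2. *A larger radius from fewer samples.* We construct a minimax optimal estimator of the exact radius (Theorem 4.1).
3. *The cost of attaining the radius.* We show that the learnt ELLIPS classifier attains the exact radius with the optimal number of samples (Theorem 5.1).

| Task, to accuracy $\epsilon$ | Samples per class | At $\Delta=\sqrt d$ |
|---|---|---|
| Estimate the closed-form radius | $(d\Delta^2+d^2/\Delta^2)/\epsilon^2$ | $d^2/\epsilon^2$ |
| Estimate the exact radius | $(\Delta^2+d^2/\Delta^2)/\epsilon^2$ | $d/\epsilon^2$ |
| Attain the exact radius ($1/\epsilon\le\Delta\le\sqrt d$) | $d^2/(\Delta\epsilon)$ | $d^{3/2}/\epsilon$ |

## 2 Preliminaries and Background

We first define the two radii and the learning problems, and then recall what is known about them.

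### 2.1 Setup & Preliminaries

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. There are $K$ equally likely classes $\mathcal N(\mu_i,\Sigma_i)$ in $\mathbb R^d$, with $d\ge2$ and $\Omega_i=\Sigma_i^{-1}$. The difference between the ELLIPS scores of classes $i$ and $j$ is
$$q_{ij}(x)=(x-\mu_j)^\top\Omega_j(x-\mu_j)-(x-\mu_i)^\top\Omega_i(x-\mu_i)+b_{ij},\qquad b_{ij}=\log\frac{\det\Sigma_j}{\det\Sigma_i}.$$
Thus $q_{ij}(x+h)=m_{ij}+2g_{ij}^\top h+h^\top W_{ij}h$, where
$$m_{ij}=q_{ij}(x),\qquad g_{ij}=\Omega_j(x-\mu_j)-\Omega_i(x-\mu_i),\qquad W_{ij}=\Omega_j-\Omega_i.$$
Put $\lambda_{ij}=\max\{0,-\lambda_{\min}(W_{ij})\}$ and $\rho_{ij}=\inf\{|h|:q_{ij}(x+h)\le0\}$.

**Definition 2.1 (The two radii).** Let $i$ be the class with the highest score at $x$. Taking extrema over $j\ne i$, set $m=\min m_{ij}$, $c_M=\max|g_{ij}|$ and $\lambda=\max\lambda_{ij}$. The *closed-form radius* and the *exact radius* are
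$$R(x)=\frac{m}{c_M+\sqrt{c_M^2+\lambda m}},\qquad \rho(x)=\min_{j\neq i}\rho_{ij}.$$

**Definition 2.2 (Mixtures with separation $\Delta$).** Fix $\kappa\ge2$. The family $\mathcal G(d,\Delta)$ consists of the mixtures with $\kappa^{-1}I\preceq\Sigma_i\preceq\kappa I$ and
$$\Delta^2\le|\mu_i-\mu_j|^2+\|\Omega_i-\Omega_j\|_F^2\le\kappa^2\Delta^2\qquad\text{for all }i\ne j.$$

A learner receives $n$ independent samples from each class. An independent test pair $(X,y)$ is drawn from the mixture. Fix $\delta\in(0,1/20]$.

**Definition 2.3 (Sample complexities).** For $T\in\{R,\rho\}$, let $n_T(\epsilon)$ be the least $n$ for which some function $\hat T$ of the samples and $X$ satisfies
$$\mathbb P\big(|\hat T-T(X)|\le\epsilon\big)\ge1-\delta$$
for every mixture in $\mathcal G(d,\Delta)$. Let $n_{\rm att}(\epsilon)$ be the least $n$ for which some classifier $\hat f$, computed from the samples alone, satisfies
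$$\mathbb P\big(\hat f(X+h)=y\text{ whenever }|h|<\rho(X)-\epsilon\big)\ge1-\delta$$
for every mixture in $\mathcal G(d,\Delta)$.

Both radii are typically of order $\Delta$, but certified accuracy is sensitive to additive errors of constant size. For two classes with identity covariance and means at distance $\Delta$, the radius is distributed as $|\mathcal N(\Delta/2,1)|$. An error of $\epsilon$ then shifts the certified accuracy at radius $\Delta/2$ by order $\epsilon$.

Throughout, $c,C,\Delta_0,\epsilon_0$ and the constants in $\asymp$ are positive and depend only on $K,\kappa,\delta$.

### 2.2 Prior Art & Closely Related Works

**Theorem 2.4 (Emmanouilidis et al., 2026, Theorem 4.1).** The closed form is a valid certificate, that is, $R(x)\le\rho(x)$.

Theorem 4.2 of the same paper concerns the plug-in estimate $\hat R$. It states a sample size of $O(d^{1/4}\epsilon^{-1/4}\log(1/\delta))$. Its proof arrives at $|\hat R-R|=\tilde O((d/n)^{1/4})$, which corresponds instead to $n=\tilde O(d/\epsilon^4)$. Both forms suppress quantities such as $|x-\mu_i|$, which is at least of order $\sqrt d$ at a typical point. We keep track of all such dependence.

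Schmidt et al. (2018), Bhagoji et al. (2019) and Dan et al. (2020) study the sample complexity of robust classification for two Gaussians with a common covariance. In that model $W_{ij}=0$ and $R=\rho$, so the two radii cannot be separated. We know of no earlier lower bound for estimating either radius. Appendix A credits the techniques we build on.

## 3 The Sample Complexity of the Closed-Form Certificate

Our first theorem settles the problem addressed by the generalization bound of Emmanouilidis et al.

**Theorem 3.1.** Let $K=2$, $\Delta\ge\Delta_0$ and $0<\epsilon\le\epsilon_0$. Then
$$n_R(\epsilon)\asymp\frac1{\epsilon^2}\Big(d\Delta^2+\frac{d^2}{\Delta^2}\Big).$$
The upper bound holds for every fixed $K$. For $\Delta\ge\sqrt d$ it is attained by the plug-in estimate $\hat R$.

The correct dependence on accuracy is therefore $\epsilon^{-2}$. The bound is at least of order $d^{3/2}/\epsilon^2$ for every $\Delta$, so no separation makes a linear sample size sufficient.

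The term $d^2/\Delta^2$ is the cost of the margin, and the term $d\Delta^2$ is the cost of the eigenvalue $\lambda$. The second cost is not due to degenerate instances. For $\Delta\ge\sqrt d$, the mixtures that force it have $\lambda\ge1/4$, $c_M\asymp\Delta$, and covariance eigenvalues in $[1,2]$.

## 4 A Larger Radius from Fewer Samples

In this section we remove the cost of the eigenvalue by estimating the exact radius.

### 4.1 The Dual Function as the Root of a Determinant

Fix $x$ and a pair $(i,j)$, and drop the indices. For $s>\lambda$ define
$$G_s=(W+sI)^{-1},\qquad h_s=-G_sg,\qquad\psi(s)=m-g^\top G_sg,\qquad\phi(s)=\psi(s)/s.$$
Completing the square gives
$$q(x+h)+s|h|^2=\psi(s)+(h-h_s)^\top(W+sI)(h-h_s).\tag{1}$$
Hence $\phi(s)\le\rho_{ij}^2$ for every $s>\lambda$. At a typical point, equality holds for the best $s$ (Lemma C.3). This is the classical duality for one quadratic constraint (Moré, 1993).

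For a sample $Z$ from class $i$, let $z=(Z-x,1)\in\mathbb R^{d+1}$ and $Q_i=\mathbb E\,zz^\top$. Let $S_i$ be the sum of $zz^\top$ over the $n$ training samples of that class. With $\Theta_{s,u}=\operatorname{diag}(sI_d,-u)$, consider the polynomial in two matrices
$$P_{s,u}(B,B')=\det(B-B'+B'\Theta_{s,u}B).$$
The computation in Lemma E.3 gives
$$P_{s,u}(Q_i,Q_j)=\det\Sigma_i\,\det\Sigma_j\,\det(W+sI)\,\big(\psi(s)-b-u\big).$$
So $\psi(s)-b$ is the root in $u$ of a polynomial in the second moments.

### 4.2 The Estimator and Its Guarantee

For a polynomial $P(B,B')$, let $P^{k,l}$ be its part of degree $k$ in $B$ and degree $l$ in $B'$. Write $(n)_k=n(n-1)\cdots(n-k+1)$ and define
$$\hat P=\sum_{k,l}\frac{P^{k,l}(S_i,S_j)}{(n)_k(n)_l}.\tag{2}$$
The plug-in estimate would have $n^{k+l}$ in the denominator.

The variable $u$ enters $P_{s,u}$ through a matrix of rank at most one, so $\hat P_{s,u}$ is affine in $u$. Let $\hat u(s)$ be its root. Using the sample covariances, set
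$$\hat\psi(s)=\hat u(s)+\hat b,\qquad\hat b=\log(\det\hat\Sigma_j/\det\hat\Sigma_i).$$

We cannot simply maximize $\hat\psi(s)/s$, because it is unreliable near and below the unknown value $\lambda$. We scan from the right instead. Let $s_1<s_2$ be the constants of Lemma C.3, and let $\alpha=c_1\epsilon\Delta$ for a small constant $c_1$.

1. If $\hat\psi(s_2)\le0$, set $\hat\rho_{ij}=0$.
2. Otherwise decrease $s$ from $s_2$ and record the running maximum of $\hat\psi(s)/s$. Stop when the current value is $3\alpha$ below this maximum, or when $s=s_1$. Let $\hat\rho_{ij}$ be the square root of the maximum.
3. Output $\hat\rho=\max_i\min_{j\ne i}\hat\rho_{ij}$.

If the scan meets a value of $s$ with no unique root $\hat u(s)$, set $\hat\rho_{ij}=0$. The coefficients of $\hat P_{s,u}$ can be interpolated from $O(d^3)$ determinants, and the scan is then a search over a rational function of one variable.

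**Theorem 4.1.** Let $K=2$, $\Delta\ge\Delta_0$ and $0<\epsilon\le\epsilon_0$. Then
$$n_\rho(\epsilon)\asymp\frac1{\epsilon^2}\Big(\Delta^2+\frac{d^2}{\Delta^2}\Big).$$
The upper bound holds for every fixed $K$ and is attained by $\hat\rho$.

For $\Delta\ge\sqrt d$, this improves on Theorem 3.1 by a full factor of $d$. It needs no sparsity, eigenvalue gap or commutativity of the covariances. With probability at least $1-\delta$,
$$R(X)-2\epsilon\le\hat\rho-\epsilon\le\rho(X).$$
Thus one can certify essentially the whole closed-form radius of the true classifier with far fewer samples than are needed to find out what that radius is. If the mixture is the latent distribution of a fixed $L$-Lipschitz encoder, then $(\hat\rho-\epsilon)/L$ is a valid input radius on the same event.

The randomness of the test point is necessary. At a worst-case point, the exact radius can also require order $d^2/\epsilon^2$ samples (Remark D.2).

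## 5 Attaining the Exact Radius with a Learnt Classifier

The previous theorems concern the radius of ELLIPS with its true parameters. We now ask when a learnt classifier is equally robust.

**Theorem 5.1.** Let $K=2$, $\Delta_0\le\Delta\le\sqrt d$ and $1/\Delta\le\epsilon\le\epsilon_0$. Then
$$n_{\rm att}(\epsilon)\asymp\frac{d^2}{\Delta\epsilon}.$$
The upper bound holds for every fixed $K$ and is attained by ELLIPS with sample means and covariances.

The learnt classifier of Emmanouilidis et al. is therefore sample-optimal in this range, among all learning rules. Its own exact radius can be computed from the fitted parameters by the duality in Section 4.1, and this is a deterministic certificate for the deployed classifier. At $\Delta=\sqrt d$ and constant $\epsilon$, that certificate reaches $\rho(X)-\epsilon$ after $O(d^{3/2})$ samples. The learnt closed form needs order $d^2$ samples to come within $\epsilon$ of $R(X)$.

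## 6 Conclusion

We have found the sample complexity of three tasks in the certification of Gaussian mixtures. At separation $\sqrt d$, estimating the exact radius, attaining it, and estimating its closed-form lower bound cost order $d$, $d^{3/2}$ and $d^2$ samples respectively. No analysis or estimator can bring the ELLIPS formula below the quadratic rate. Replacing the formula with the exact radius gives a certificate that is at least as large and cheaper to learn.

# Supplemental Material

## A Additional Related Work

Richardson and Weiss (2021) study the robustness of Bayes classifiers for Gaussians with known, unequal covariances. Singla and Feizi (2020) use Lagrangian duality to obtain curvature-based certificates for neural networks.

Koltchinskii and Zhilova (2021) estimate sufficiently smooth functionals of a normal model at the parametric rate when $d\le n^a$ for some $a<1$. Chang and Kuchibhotla (2026) debias smooth functionals with U-statistics, and Deitmar (2025) treats holomorphic linear spectral statistics when $n\asymp d$. The exact radius depends on two noncommuting covariances and is not uniformly smooth in them, and Theorem 4.1 covers $n\asymp d$. Kong and Valiant (2018) showed, for linear prediction, that estimating the best performance can be cheaper than attaining it.

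Our estimator is a U-statistic in the sense of Hoeffding (1948). It relies on determinants being affine in rank-one directions, as do Marcus et al. (2015) and Dereziński and Mahoney (2019). Bordenave et al. (2022) control a random determinant through an orthogonal expansion in minors, and Lemma E.2 follows the same principle.

The second-moment calculation in Lemma D.1 is standard for spiked covariances (Berthet and Rigollet, 2013; Cai et al., 2015). The use of posterior predictive distributions in Appendix F follows Schmidt et al. (2018) and the transport formulation of Bhagoji et al. (2019).

## B Limitations

**Model.** We assume exactly Gaussian classes with equal priors. The lower bounds are for two classes, and we do not optimize the dependence on $K$, $\kappa$ or $\delta$. Theorem 5.1 does not cover $\Delta>\sqrt d$ or $\epsilon<1/\Delta$.

**Implementation.** The estimator of Section 4 uses the scale $\Delta$ as an input. We have not studied its numerical stability, and we report no experiments.

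## C Notation and Preparatory Lemmas

### C.1 Notation

Put $D=d+\Delta^2$. "With high probability" (w.h.p.) means outside an event of small constant probability. This constant is fixed in advance so that the boundedly many exceptional events in any one proof have total probability at most $\min(\delta,0.01)$. We write $O_P(a)$ for a quantity bounded by $Ca$ w.h.p.

In each proof, $A$ is a large constant chosen after $c$ and $C$, which do not depend on it. The constants $\Delta_0$ and $\epsilon_0$ are chosen last.

We use four standard facts. In the first three, $n\ge Cd$ and sample covariances are normalized by $n$.

**(F1)** Both $|\hat\mu_i-\mu_i|$ and $\|\hat\Omega_i-\Omega_i\|$ are $O_P(\sqrt{d/n})$ (Vershynin, 2018, Section 4.7).

**(F2)** The estimates $\hat\mu_i$ and $\hat\Sigma_i$ are independent. For $a\neq0$ independent of $\hat\Sigma_i$, the ratio $n\,a^\top\Omega_ia/a^\top\hat\Omega_ia$ has law $\chi^2_{n-d}$ (Muirhead, 1982, Section 3.2).

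**(F3)** $\hat b_{ij}-b_{ij}=O_P(\sqrt{d/n})$. Indeed, $\det(n\hat\Sigma_i)/\det\Sigma_i$ is a product of independent variables $\chi^2_{n-1},\dots,\chi^2_{n-d}$ (same reference). Each logarithm has variance $O(1/n)$, and the means cancel between the two classes.

**(F4)** Let $E$ be a random symmetric matrix with $\|E\|\le1/2$, and let $E'$ be an independent copy. Gaussian integration gives
$$1+\chi^2\big(\mathbb E\,\mathcal N(0,I+E)^{\otimes n}\,\big\|\,\mathcal N(0,I)^{\otimes n}\big)=\mathbb E\det(I-EE')^{-n/2}.$$

### C.2 Preparatory Lemmas

In this subsection the mixture lies in $\mathcal G(d,\Delta)$, $\Delta\ge\Delta_0$, and $x=X\sim\mathcal N(\mu_y,\Sigma_y)$.

**Lemma C.1 (Typical points).** W.h.p. the following hold for all $i$ and all $j\ne y$.

1. $|X-\mu_i|^2\le CD$.
2. $m_{yj}\asymp\Delta^2$ and $|g_{yj}|\asymp\Delta$.
3. Some $h$ with $|h|\le C\Delta$ has $q_{yj}(X+h)\le-c\Delta^2$.

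We call such an $X$ *typical*. At a typical point, ELLIPS predicts $y$ and $\rho_{yj}\asymp\Delta$.

*Proof.* Item 1 is Markov's inequality. Write $X=\mu_y+\Sigma_y^{1/2}\xi$ and $\mu=\mu_y-\mu_j$. Let $\nu_k\in[\kappa^{-2},\kappa^2]$ be the eigenvalues of $I+\Sigma_y^{1/2}W\Sigma_y^{1/2}$. Then
$$\mathbb E\,m_{yj}=\mu^\top\Omega_j\mu+\sum_k(\nu_k-1-\log\nu_k)\asymp\Delta^2,$$
$$\operatorname{Var}m_{yj}=4|\Sigma_y^{1/2}\Omega_j\mu|^2+2\sum_k(\nu_k-1)^2\le C\Delta^2.$$
Also,
$$g_{yj}=W\Sigma_y^{1/2}\xi+\Omega_j\mu.\tag{3}$$
So $\mathbb E|g_{yj}|^2\asymp\Delta^2$, and $\operatorname{Var}|g_{yj}|\le C$ by the Gaussian Poincaré inequality. Chebyshev's inequality gives item 2.

For item 3 take $h=X'-X$, where $X'=\mu_j+\Sigma_j^{1/2}\xi$. We have $\mathbb E|h|^2=|\mu|^2+\|\Sigma_j^{1/2}-\Sigma_y^{1/2}\|_F^2\le C\Delta^2$. Item 2 for class $j$ gives $q_{yj}(X')=-q_{jy}(X')\le-c\Delta^2$.

Finally, item 3 gives $\rho_{yj}\le C\Delta$. The bound $q(X+h)\ge m-2|g||h|-\kappa|h|^2$ gives $\rho_{yj}\ge c\Delta$. ∎

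**Lemma C.2 (Sensitivity of the closed form).** On a box where $m\asymp\Delta^2$, $c_M\asymp\Delta$ and $0\le\lambda\le2\kappa$,
$$\partial_mR\asymp1/\Delta,\qquad|\partial_{c_M}R|\le C,\qquad-\partial_\lambda R\asymp\Delta.$$

*Proof.* On the box, $R\asymp\Delta$. Differentiating $\lambda R^2+2c_MR=m$ gives $2(c_M+\lambda R)\,\mathrm dR=\mathrm dm-2R\,\mathrm dc_M-R^2\,\mathrm d\lambda$. ∎

The next lemma shows that, to the left of its maximizer, $\phi$ drops by order $\Delta$ before $G_s$ becomes large.

**Lemma C.3 (A window around the optimal multiplier).** There are constants $c_0>0$ and $0<s_1<s_2$, with $s_2\ge2\kappa$, such that w.h.p. the following holds for each pair $(y,j)$. There are points $s_1\le s_0<s_*<s_2$, with $s_0>\lambda$, such that:

1. $\phi(s_*)=\rho_{yj}^2$, and $\phi$ is nonincreasing on $[s_*,\infty)$.
2. $\phi(s_0)\le\rho_{yj}^2-c_0\Delta$ and $\psi(s_2)\ge m/2$.
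3. $|h_s|\le C\Delta$ and $\|G_s\|_F\le C\sqrt D$ for all $s\ge s_0$.

*Proof.* Work on the event that $X$ is typical, and write $\rho=\rho_{yj}$.

*The maximizer.* By (1) and Lemma C.1(3), $\psi(s)\le-c\Delta^2+Cs\Delta^2$. So there is a constant $s_1>0$ such that $\psi(s)<0$ whenever $\lambda<s\le s_1$. If $\lambda\ge s_1$, then by (3), $g$ is almost surely not orthogonal to a fixed bottom eigenvector of $W$. In that case $\psi(s)\to-\infty$ as $s\downarrow\lambda$.

In both cases, $q(X+h_s)=\psi(s)-s|h_s|^2$ is negative for some $s>\lambda$. It tends to $m>0$ as $s\to\infty$, so it vanishes at some $s_*$. Put $h_*=h_{s_*}$. Then $\phi(s_*)=|h_*|^2\ge\rho^2$. Since $\phi\le\rho^2$, equality holds, and in particular $s_*>s_1$.

The function $\phi(s)=\min_h(|h|^2+q(X+h)/s)$ is concave in $1/s$, which proves item 1. Next, $s_*\rho=|g+Wh_*|\le C\Delta$, so $s_*\le C$. Choose the constant $s_2\ge2\kappa$ larger than this bound, and large enough that $\psi(s_2)\ge m-2|g|^2/s_2\ge m/2$.

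*The left endpoint.* For any matrix $B\neq0$, vector $a$ and $t>0$,
$$\mathbb P\big(|B\xi+a|\le t\|B\|_F\big)\le\sqrt e\,t.\tag{4}$$
This follows from Markov's inequality and $\mathbb Ee^{-\beta|B\xi+a|^2}\le(1+2\beta\|B\|_F^2)^{-1/2}$, with $\beta=1/(2t^2\|B\|_F^2)$.

Both $\|G_sW\|_F$ and $|h_s|$ are continuous and nonincreasing on $(\lambda,\infty)$, and both tend to $0$. If $\lambda>0$, the first diverges as $s\downarrow\lambda$. For a large constant $C_1$, let $\bar s$ be the least $s\ge s_1$ with $s>\lambda$ and $\|G_sW\|_F\le C_1\Delta$. This point does not depend on $X$.

If $\bar s>s_1$, then $\|G_{\bar s}W\|_F=C_1\Delta$. By (3), (4) and $\rho\le C\Delta$, we then have $|h_{\bar s}|>2\rho$ outside an event of probability $C/C_1$. Discard that event.

Let $s_0$ be the least $s\ge\bar s$ with $|h_s|\le2\rho$. Since $sG_s=I-G_sW$, every $s\ge s_0$ satisfies
$$\|G_s\|_F\le(\sqrt d+C_1\Delta)/s_1,\qquad\|sG_s\|\le1+C_1\Delta.$$
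This proves item 3.

Either $s_0=s_1$ or $|h_{s_0}|=2\rho$. In the first case, $s_0<s_*$ and $\phi(s_0)<0$, so item 2 holds. In the second case, $s_0<s_*$ by monotonicity of $|h_s|$. Then (1) with $h=h_*$ gives
$$\rho^2-\phi(s_0)\ge\frac{|h_*-h_{s_0}|^2}{\|s_0G_{s_0}\|}\ge\frac{\rho^2}{1+C_1\Delta}\ge c_0\Delta.\qquad∎$$

## D Proof of Theorem 3.1

### D.1 Lower Bound

Take $\mu_1=0$, $\Omega_1=I$, $\mu_2=\Delta e_1$ and $\Omega_2=\Omega$. Call $\Omega$ *admissible* if $\|\Omega-I\|\le1/2$ and $\|\Omega-I\|_F\le\Delta/3$. Admissible matrices give mixtures in $\mathcal G(d,\Delta)$.

We condition on $y=1$. Then $X\sim\mathcal N(0,I)$ for every $\Omega$, and an estimator meeting Definition 2.3 succeeds with probability at least $0.9$.

**Lemma D.1.** $n_R(\epsilon)\ge cd\Delta^2/\epsilon^2$.

*Proof.* Let $a=\frac14\min(1,\Delta/\sqrt d)$ and $\theta=A\epsilon/\Delta\le1/4$. Let $v$ be uniform on $(d-1)^{-1/2}(\{0\}\times\{\pm1\}^{d-1})$. Compare the admissible matrices
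$$\Omega^0=(1-a)I,\qquad\Omega^v=(1-a)(I+\theta vv^\top)^{-1}=\Omega^0-\theta'vv^\top,$$
where $\theta'\in[\theta/2,\theta]$.

With probability at least $0.9$, the point $X$ is typical for both and $|v^\top X|\le3$. Passing from $\Omega^0$ to $\Omega^v$ increases $\lambda$ by $\theta'$. Since $v\perp\mu_2$, it changes $m$ by at most $10\theta$ and $c_M$ by at most $3\theta$. By Lemma C.2,
$$R_{\Omega^0}(X)-R_{\Omega^v}(X)\ge c\Delta\theta-C\theta>2\epsilon.$$
Hence the event $|\hat T-R_{\Omega^0}(X)|\le\epsilon$ has probability at least $0.9$ under $\Omega^0$. Under the mixture over $v$, it has probability at most $0.2$.

Now suppose that $n\theta^2\le(d-1)/10$. By (F4), the two laws of the data satisfy
$$1+\chi^2=\mathbb E\big(1-\theta^2\langle v,v'\rangle^2\big)^{-n/2}\le\mathbb Ee^{n\theta^2\langle v,v'\rangle^2}\le\Big(1-\frac{2n\theta^2}{d-1}\Big)^{-1/2}\le1.12.$$
The second inequality holds because $\langle v,v'\rangle$ is sub-Gaussian with variance proxy $1/(d-1)$. The total variation distance is therefore below $0.2$, a contradiction. ∎

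**Remark D.2.** Keep these precision matrices with $a=1/4$, but set $\mu_2=0$. The separation is of order $\sqrt d$. At the fixed point $x=0$ we have $g=0$, so $\rho(0)=R(0)=\sqrt{m/\lambda}$. The spike changes $m$ from $d\log(4/3)$ by at most $\theta$, and changes $\lambda$ from $1/4$ to $1/4+\theta'$. For large $d$ it therefore changes $\rho(0)$ by at least $c\sqrt d\,\theta$. The same test, with $\theta=A\epsilon/\sqrt d$, shows that estimating $\rho(0)$ needs $cd^2/\epsilon^2$ samples.

**Lemma D.3.** $n_\rho(\epsilon)\ge cD^2/(\Delta\epsilon)^2$. The same bound holds for $n_R(\epsilon)$ if $\Delta\le c_2\sqrt D$, where $c_2$ is a small constant.

*Proof.* Let $\Gamma$ be a standard Gaussian element of the space of symmetric matrices with the Frobenius inner product, independent of $X$. Put
$$\eta=\frac{A\epsilon\Delta}{D},\qquad z=\frac{X-\mu_2}{|X-\mu_2|},\qquad\Omega=I+\eta\Gamma,\qquad\Omega'=\Omega+\frac\eta{10}zz^\top.$$
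We have $\eta\|\Gamma\|=O_P(A\epsilon)$ and $\eta\|\Gamma\|_F=O_P(A\epsilon\Delta)$. So both matrices are admissible with probability at least $0.99$. For inadmissible matrices, define the data law arbitrarily and count the estimator as failing.

*The estimator cannot separate $\Omega$ from $\Omega'$.* Suppose that $n\eta^2$ is below a small constant. With data drawn under $\Omega$, the estimate is within $\epsilon$ of $T_\Omega(X)$ with probability at least $0.89$.

Given $X$, the laws of $\Gamma$ and $\Gamma+zz^\top/10$ are within $0.05$ in total variation. So with data drawn under $\Omega'$, the estimate is within $\epsilon$ of $T_{\Omega'}(X)$ with probability at least $0.84$.

When both matrices are admissible, their data laws have KL divergence at most $Cn\eta^2$, and hence total variation distance at most $0.05$. So even with data drawn under $\Omega$, the estimate is within $\epsilon$ of $T_{\Omega'}(X)$ with probability at least $0.78$. It follows that
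$$\mathbb P\big(|T_{\Omega'}(X)-T_\Omega(X)|\le2\epsilon\big)\ge0.67.\tag{5}$$

*The radii differ.* Primes denote quantities computed under $\Omega'$. With probability at least $0.9$, all of the following hold:

- both matrices are admissible, and $X$ is typical for $\Omega$;
- $0.81D\le|X-\mu_2|^2\le2D$;
- $\rho(X)\le3\Delta/4$.

The second holds because $|X-\mu_2|^2$ has mean $D$ and variance at most $4D$. For the third, fix an admissible $\Omega$. The variable $q_{12}(X+\frac34\mu_2)$ has variance at most $C\Delta^2$, and its mean is
$$\operatorname{tr}\Omega-d-\log\det\Omega+\frac{(e_1^\top\Omega e_1-9)\Delta^2}{16}\le\|\Omega-I\|_F^2-\frac{15\Delta^2}{32}\le-\frac{\Delta^2}4.$$

On this event, every $h$ with $|h|\le0.8\Delta$ satisfies
$$q'_{12}(X+h)-q_{12}(X+h)=\frac\eta{10}\big(|X-\mu_2|+z^\top h\big)^2-\log\Big(1+\frac\eta{10}z^\top\Omega^{-1}z\Big)\ge\frac\eta{10}\Big(\frac D{100}-2\Big)\ge\frac{A\epsilon\Delta}{2000}.$$
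The function $q_{12}(X+\cdot)$ is $C\Delta$-Lipschitz on this ball and nonnegative for $|h|\le\rho(X)$. For large $A$, we get $q'_{12}(X+h)>0$ whenever $|h|\le\rho(X)+3\epsilon$. Thus $\rho'(X)\ge\rho(X)+3\epsilon$, which contradicts (5) for $T=\rho$.

For $T=R$, we have $\eta D/2000\le m'-m\le\eta D$, $|c_M'-c_M|\le\eta\sqrt D$ and $\lambda'\le\lambda$. If $\Delta\le c_2\sqrt D$, Lemma C.2 gives
$$R'(X)-R(X)\ge c\eta D/\Delta-C\eta\sqrt D\ge cA\epsilon/2>2\epsilon.$$
This again contradicts (5). In both cases we conclude that $n\ge c/\eta^2$. ∎

If $\Delta>c_2\sqrt D$, then $d^2/\Delta^2\le Cd\Delta^2$. So Lemmas D.1 and D.3 together prove the lower bound of Theorem 3.1.

### D.2 Upper Bound

*Proof.* Use two independent batches, each with $n\ge A(d\Delta^2+d^2/\Delta^2)/\epsilon^2$ samples per class. Condition on a typical $X$ and fix a pair $(y,j)$. Hats denote plug-in estimates from the first batch, and $\hat g'$ is the plug-in gradient from the second.

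Let $\beta=n/(n-d)$. By (F2) and polarization, vectors $a,a'$ independent of $\hat\Sigma_i$ satisfy
$$a^\top\hat\Omega_ia'=\beta\,a^\top\Omega_ia'+O_P(|a||a'|/\sqrt n).\tag{6}$$

*The margin.* Take $a=a'=X-\hat\mu_i$ in (6), and use (F1) and (F3). This gives $\hat m-m=(\beta-1)(m-b)+O_P(D/\sqrt n)$. Since $|b|\le C\sqrt d\,\Delta$,
$$\frac{|\hat m-m|}{\Delta}=O_P\Big(\frac{d\Delta+d^{3/2}}n+\frac D{\Delta\sqrt n}\Big).$$

*The gradient norm.* For $a$ independent of the first batch, (6) gives $a^\top\hat g=\beta a^\top g+O_P(|a|\sqrt{D/n})$. The same holds for the second batch. By (F1), $|\hat g'-g|=O_P(\sqrt{dD/n})$, so $|\hat g'|=O_P(\Delta)$. Take $a=\hat g'$ for the first batch and $a=g$ for the second. We obtain $\hat g^\top\hat g'=\beta^2|g|^2+O_P(\Delta\sqrt{D/n})$, and therefore
$$\big|(\hat g^\top\hat g')_+^{1/2}-|g|\big|=O_P\big(d\Delta/n+\sqrt{D/n}\big).$$

*The eigenvalue.* By (F1), $\Delta|\hat\lambda-\lambda|=O_P(\Delta\sqrt{d/n})$.

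Our choice of $n$ implies $n\ge2Ad^{3/2}/\epsilon^2$ and makes all three errors $O_P(\epsilon/\sqrt A)$. In particular, the learnt classifier predicts $y$. Taking extrema over $j$ preserves the bounds, so Lemma C.2 gives a total error of at most $\epsilon$.

If $\Delta\ge\sqrt d$, then already $|\hat g-g|=O_P(\Delta\sqrt{d/n})=O_P(\epsilon/\sqrt A)$. The second batch is then unnecessary, and the plug-in estimate $\hat R$ suffices. ∎

## E Proof of Theorem 4.1

The lower bound is Lemma D.3, since $D^2/\Delta^2\asymp\Delta^2+d^2/\Delta^2$. It remains to analyze $\hat\rho$.

### E.1 Notation

Fix $x$ and a pair $(i,j)$. Let $r=d+1$ and assume $n\ge2r$. Put
$$L_i=\begin{pmatrix}\Sigma_i^{1/2}&\mu_i-x\\0&1\end{pmatrix}.$$
The augmented samples of class $i$ are $L_i\zeta_a$, where $\zeta_a=(\xi_a,1)$ and the $\xi_a$ are independent standard Gaussian vectors. In particular, $Q_i=L_iL_i^\top$.

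Index the samples of class $i$ by $a\le n$, and those of class $j$ by $n<a\le2n$. Let $E_a$ be the $2r\times2r$ matrix with $\zeta_a\zeta_a^\top-I_r$ in the diagonal block of its class and zeros elsewhere. These matrices are independent and centered.

For a $2r\times2r$ matrix $H$, let $\Lambda_H[M_1,\dots,M_k]$ be the coefficient of $t_1\cdots t_k$ in $\det(I+H\sum_at_aM_a)$. It is multilinear in the $M_a$. For $\mathcal I\subseteq[2n]$ with $k_1$ indices in the first half and $k_2$ in the second, put $w_{\mathcal I}=1/((n)_{k_1}(n)_{k_2})$. Define
$$\mathcal F(H)=\sum_{\mathcal I\subseteq[2n]}w_{\mathcal I}\,\Lambda_H[E_a:a\in\mathcal I].$$
The empty set contributes $1$, so $\mathcal F(0)=1$.

### E.2 Preparatory Lemmas

**Lemma E.1 (Expansion of the estimator).** Suppose that a polynomial $P$, a number $p$ and a matrix $H$ satisfy
$$P\big(L_i(I+M)L_i^\top,\,L_j(I+M')L_j^\top\big)=p\,\det\big(I+H\operatorname{diag}(M,M')\big)$$
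for all $M,M'$. Then the estimator (2) equals $p\,\mathcal F(H)$.

*Proof.* A linear change of each matrix variable preserves degrees, so we may assume $L_i=L_j=I$. By hypothesis, $P$ is affine along every rank-one direction in either variable. Rescaling the variables and comparing coefficients shows that each $P^{k,l}$ has this property too.

Write $P^{k,l}$ as the diagonal of a multilinear form $\Pi$ that is symmetric within its two groups of slots. By polarization, $\Pi$ vanishes when the same rank-one matrix occupies two slots of one group. Hence $P^{k,l}(S_i,S_j)/((n)_k(n)_l)$ is the average of $\Pi$ over tuples of matrices $\zeta_a\zeta_a^\top$ with distinct indices.

Expand each argument as $I+(\zeta_a\zeta_a^\top-I)$. A uniformly random tuple contains a given set $\mathcal I$ with probability $w_{\mathcal I}(k)_{k_1}(l)_{k_2}$. The term with centered arguments exactly on $\mathcal I$ is therefore $w_{\mathcal I}$ times the mixed derivative of $P^{k,l}$ at $(I,I)$ in those directions. Summing over $k$, $l$ and $\mathcal I$ proves the lemma. ∎

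**Lemma E.2 (Relative error of the determinant).** If $\|H\|_F,\|H'\|_F\le\beta:=\sqrt n/24$, then
$$\|\mathcal F(H)-\mathcal F(H')\|_{L^4}\le\frac{48}{\sqrt n}\|H-H'\|_F.$$

*Proof.* Let $\wedge^kH$ be the matrix of $k\times k$ minors of $H$. We first show that
$$\|\wedge^kH-\wedge^kH'\|_F^2\le\frac{k^2}{k!}\beta^{2k-2}\|H-H'\|_F^2.\tag{7}$$
It suffices to bound the derivative of $\wedge^k$, in a direction $M$, at any point of the Frobenius ball of radius $\beta$. By the singular value decomposition, we may take that point to be $\operatorname{diag}(\sigma_a)$. Write $\sigma_{\mathcal J}=\prod_{a\in\mathcal J}\sigma_a$.

The principal minor on $\mathcal I$ has derivative $\sum_{a\in\mathcal I}M_{aa}\sigma_{\mathcal I\setminus a}$. For $a\ne a'$, the minor with rows $\mathcal J\cup\{a\}$ and columns $\mathcal J\cup\{a'\}$ has derivative $\pm M_{aa'}\sigma_{\mathcal J}$. All other minors have derivative zero. By Cauchy–Schwarz, the squared norm of the derivative is at most
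$$k\|M\|_F^2\sum_{|\mathcal J|=k-1}\sigma_{\mathcal J}^2\le\frac{k\,\beta^{2k-2}}{(k-1)!}\|M\|_F^2.$$
This proves (7).

On matrix units, $\Lambda_H[e_{a_1}e_{b_1}^\top,\dots,e_{a_k}e_{b_k}^\top]=\det(H_{b_ta_{t'}})_{t,t'\le k}$. So the $k$-linear form $\Lambda_H-\Lambda_{H'}$ has squared Hilbert–Schmidt norm $(k!)^2\|\wedge^kH-\wedge^kH'\|_F^2$.

The variance formula for Gaussian quadratic forms gives $\mathbb E\langle M,E_a\rangle^2\le2\|M\|_F^2$ for every $M$. By independence, the tensor product of $k$ distinct matrices $E_a$ has covariance operator at most $2^k$ times the identity. Therefore, for $|\mathcal I|=k$,
$$\mathbb E\big((\Lambda_H-\Lambda_{H'})[E_a:a\in\mathcal I]\big)^2\le2^kk!\,k^2\beta^{2k-2}\|H-H'\|_F^2.$$

Terms with different sets $\mathcal I$ are orthogonal, and there are at most $(2n)^k/k!$ sets of size $k$. A term vanishes unless $k_1,k_2\le r$, because the determinant has degree at most $r$ in each block. For the remaining terms, $w_{\mathcal I}\le(2/n)^k$. So the sum of the terms of size $k$ in $\mathcal F(H)-\mathcal F(H')$ has $L^2$ norm at most
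$$k(4/\sqrt n)^k\beta^{k-1}\|H-H'\|_F.$$

This sum is a polynomial of degree at most $2k$ in Gaussian variables. By hypercontractivity, its $L^4$ norm is at most $3^k$ times its $L^2$ norm (Janson, 1997, Chapter 5). Finally, $\sum_{k\ge1}k(12/\sqrt n)^k\beta^{k-1}=48/\sqrt n$. ∎

**Lemma E.3 (Uniform estimation of the dual function).** Suppose that $|x-\mu_i|^2,|x-\mu_j|^2\le CD$. Let $\mathcal S\subset(\lambda,\infty)$ be a compact interval, possibly a point, on which $|h_s|\le C\Delta$ and $\|G_s\|_F\le C\sqrt D$. If $0<\tau\le\Delta$ and $n\ge AD^2/\tau^2$, then w.h.p. $\hat\psi$ is defined on $\mathcal S$ and
$$\sup_{s\in\mathcal S}|\hat\psi(s)-\psi(s)|\le2\tau.$$

*Proof.* *Step 1: the matrix $H$.* Let $V$ be the $2r\times r$ matrix obtained by stacking $L_i^{-1}$ on $L_j^{-1}$, and let $J=\operatorname{diag}(I_r,-I_r)$. Since $L_i^{-1}(h,1)=(\Sigma_i^{-1/2}(x+h-\mu_i),1)$,
$$N:=\Theta_{s,u}-V^\top JV=\begin{pmatrix}W+sI&g\\g^\top&m-b-u\end{pmatrix},\qquad\det N=\det(W+sI)\,(\psi(s)-b-u).$$

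Let $B=L_i(I+M)L_i^\top$, $B'=L_j(I+M')L_j^\top$ and $E=\operatorname{diag}(M,M')$. When $N$ and $I+E$ are invertible,
$$\begin{aligned}P_{s,u}(B,B')&=\det B\,\det B'\,\det(\Theta_{s,u}+B'^{-1}-B^{-1})\\&=\det\Sigma_i\det\Sigma_j\,\det(I+E)\,\det\big(N+V^\top E(I+E)^{-1}JV\big)\\&=\det\Sigma_i\det\Sigma_j\,\det N\,\det(I+HE),\end{aligned}$$
where $H=I+JVN^{-1}V^\top$. The last step is Sylvester's determinant identity. By continuity, the formula holds for all $E$. Lemma E.1 now gives
$$\hat P_{s,u}=\det\Sigma_i\det\Sigma_j\,\det N\cdot\mathcal F(H).\tag{8}$$

Let $U$ consist of the first $d$ columns of $V$, and put $v_s=V(h_s,1)$. Then $\|U\|\le C$, $|v_s|^2\le CD$ and $v_s-v_t=U(h_s-h_t)$. At $u=\psi(s)-b\mp\tau$, the determinant of $N$ has sign $\pm$. Block inversion shows that $H$ then equals
$$H_\pm(s)=I+J\big(UG_sU^\top\pm v_sv_s^\top/\tau\big).$$
Since $\tau\le\sqrt D$, we have $\|H_\pm(s)\|_F\le CD/\tau\le\sqrt n/24$.

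*Step 2: uniformity in $s$.* Let $s<t$. Apply the inequality $(a-a')^2\le a^2-a'^2$, valid for $a\ge a'\ge0$, in an eigenbasis of $W$. It gives
$$\|G_s-G_t\|_F^2\le\|G_s\|_F^2-\|G_t\|_F^2,\qquad|h_s-h_t|^2\le|h_s|^2-|h_t|^2.$$
Consequently,
$$\|H_\pm(s)-H_\pm(t)\|_F^2\le\omega(s)-\omega(t),\qquad\omega(s):=C\big(\|G_s\|_F^2+D|h_s|^2/\tau^2\big).$$
The function $\omega$ is continuous, strictly decreasing, and at most $CD^2/\tau^2$ on $\mathcal S$.

Parametrize $\mathcal S$ by $a\in[0,1]$ so that $\omega$ is affine in $a$, and let $Y_a$ be the corresponding value of $\mathcal F(H_\pm)$. Lemma E.2 and $\mathcal F(0)=1$ give
$$\|Y_0-1\|_{L^4}\le CA^{-1/2},\qquad\|Y_a-Y_{a'}\|_{L^4}\le CA^{-1/2}|a-a'|^{1/2}.$$
The largest of the $2^k$ dyadic increments at level $k$ therefore has $L^4$ norm at most $CA^{-1/2}2^{-k/4}$. The paths are continuous, so summing over $k$ yields $\|\sup_a|Y_a-1|\|_{L^4}\le CA^{-1/2}$.

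*Step 3: locating the root.* For large $A$, w.h.p. both $\mathcal F(H_+(s))$ and $\mathcal F(H_-(s))$ are positive throughout $\mathcal S$. By (8), the affine function $u\mapsto\hat P_{s,u}$ then has opposite signs at $\psi(s)-b-\tau$ and $\psi(s)-b+\tau$. Its unique root lies between these points. By (F3), $|\hat b-b|\le\tau$ w.h.p. ∎

### E.3 Proof of the Upper Bound

*Proof.* Put $\tau=s_1\alpha/2$ and take $n\ge AD^2/\tau^2$, which is of the claimed order. Condition on $y$ and on a point $X$ satisfying Lemmas C.1 and C.3. This does not affect the training data.

Apply Lemma E.3 to each pair $(y,j)$ with $\mathcal S=[s_0,s_2]$. Apply it also to each pair $(j,y)$ with $\mathcal S=\{s_2\}$. The hypotheses hold for these pairs because $\|G_{s_2}\|\le1/\kappa$ and $|g_{jy}|\le C\Delta$.

For $j\ne y$ and small $c_1$,
$$\hat\psi_{jy}(s_2)\le-m_{yj}+2\tau<0,\qquad\hat\psi_{yj}(s_2)\ge m_{yj}/2-2\tau>0.$$
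Hence $\hat\rho=\min_{j\ne y}\hat\rho_{yj}$, and each $\hat\rho_{yj}$ is computed by the scan.

On $[s_0,s_2]$ we have $|\hat\psi(s)/s-\phi(s)|\le\alpha$. While $s\ge s_*$, monotonicity of $\phi$ keeps the current value within $2\alpha$ of the running maximum. So the scan passes $s_*$. At $s_0$ the gap would be at least $c_0\Delta-2\alpha\ge3\alpha$, so the scan stops within $[s_0,s_*]$.

Since $\phi\le\rho_{yj}^2$ with equality at $s_*$, we obtain $|\hat\rho_{yj}^2-\rho_{yj}^2|\le\alpha$. Thus $|\hat\rho_{yj}-\rho_{yj}|\le\alpha/\rho_{yj}\le\epsilon$ for small $c_1$. Taking the minimum over $j$ finishes the proof. ∎

## F Proof of Theorem 5.1

Throughout this section, $D\le2d$ and $\epsilon\Delta\ge1$.

### F.1 Upper Bound

We use the following deviation bound (Mendelson et al., 2007; Vershynin, 2018, Section 9.1). Let $M=\frac1n\sum_a\xi_a\xi_a^\top-I$ for independent standard Gaussian vectors $\xi_a$. For a bounded set $\mathcal T\subset\mathbb R^d$, put $\operatorname{rad}(\mathcal T)=\sup_{w\in\mathcal T}|w|$ and $\gamma(\mathcal T)=\mathbb E\sup_{w\in\mathcal T}|\xi_1^\top w|$. Then
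$$\mathbb E\sup_{w\in\mathcal T}|w^\top Mw|\le C\Big(\frac{\operatorname{rad}(\mathcal T)\gamma(\mathcal T)}{\sqrt n}+\frac{\gamma(\mathcal T)^2}n\Big).\tag{9}$$
For $n\ge d$ the first term dominates, because $\gamma(\mathcal T)\le\sqrt d\operatorname{rad}(\mathcal T)$.

*Proof of the upper bound.* Condition on a point $X$ satisfying Lemmas C.1 and C.3, and fix $j\ne y$. Put $e(h)=(h-h_*)^\top(W+s_*I)(h-h_*)$. By (1), every $h$ with $|h|\le\rho_{yj}-\epsilon$ satisfies
$$q(X+h)=s_*(\rho_{yj}^2-|h|^2)+e(h)\ge\tau+e(h),\qquad\tau:=c\epsilon\Delta\ge c.\tag{10}$$
Take $n\ge Ad^2/\tau$, which also gives $n\ge Ad$.

For $i\in\{y,j\}$, let $\bar\xi_i$ and $M_i$ be the mean and the matrix $M$ of the whitened samples of class $i$. Put $w_i=\Sigma_i^{-1/2}(X+h-\mu_i)$. Uniformly over $|h|\le\rho_{yj}$, we have $|w_i|\le C\sqrt d$. Also, $|\bar\xi_i|$ and $\|M_i\|$ are $O_P(\sqrt{d/n})$. So the learnt squared Mahalanobis distance is
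$$(w_i-\bar\xi_i)^\top(I+M_i-\bar\xi_i\bar\xi_i^\top)^{-1}(w_i-\bar\xi_i)=|w_i|^2-w_i^\top M_iw_i+O_P\Big(\frac{d^2}n+\frac d{\sqrt n}\Big).$$
The remainder and the error in (F3) are $O_P(\tau/\sqrt A)$. Thus w.h.p., for all such $h$, the learnt score difference $\hat q$ satisfies
$$|\hat q(X+h)-q(X+h)|\le|w_y^\top M_yw_y|+|w_j^\top M_jw_j|+\tau/8.\tag{11}$$

For $t\ge\tau$, let $\mathcal T_t$ be the set of vectors $w_i$ with $|h|\le\rho_{yj}$ and $e(h)\le t$. Lemma C.3 gives $\operatorname{tr}G_{s_*}\le\sqrt d\,\|G_{s_*}\|_F\le Cd$. Hence
$$\gamma(\mathcal T_t)\le C\sqrt d+C\sqrt{t\operatorname{tr}G_{s_*}}\le C\sqrt{td}.$$
By (9), $\mathbb E\sup_{\mathcal T_t}|w^\top M_iw|\le Cd\sqrt{t/n}\le C\sqrt{t\tau/A}$.

For $t=2^k\tau$, this supremum exceeds $t/8$ with probability at most $C2^{-k/2}/\sqrt A$. So w.h.p. it is at most $t/8$ for all $k\ge0$ and both classes.

Given $|h|\le\rho_{yj}-\epsilon$, choose the least $k\ge0$ with $e(h)\le t=2^k\tau$. By (10), $q(X+h)\ge t/2$. By (11), the error is at most $3t/8$. Hence $\hat q(X+h)>0$. A union bound over $j$ finishes the proof. ∎

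### F.2 Lower Bound

We hide a covariance difference that increases the radius of the true classifier but that no learner can exploit.

Write $x=(x_1,x_\perp)$, $p=d-1$ and $F=A\epsilon\Delta$. Then $A\le F\le\Delta$ if $\epsilon_0\le1/A$. Let $\Xi$ be a $p\times p$ diagonal matrix with $\lfloor p/2\rfloor$ entries $+1$, equally many entries $-1$, and at most one zero. Let $E=\nu O\Xi O^\top$, where $O$ is Haar distributed on $SO(p)$ and $\nu>0$ is chosen so that $\|E\|_F^2=F$. Then $\nu^2\le2F/d\le2/\Delta$.

The two classes are
$$\mathcal N\big(0,\operatorname{diag}(\tfrac12,I)\big),\qquad\mathcal N\big(\Delta e_1,\operatorname{diag}(\tfrac12,I+E)\big).$$
This mixture lies in $\mathcal G(d,\Delta)$ for every $O$. Put $\ell=\Delta/2-X_1$ for class 1, and $\ell=X_1-\Delta/2$ for class 2. In both cases, $\ell\sim\mathcal N(\Delta/2,1/2)$.

**Lemma F.1.** For every $E$ and either class, with probability at least $0.95$, we have $0<\ell\le0.6\Delta$ and $\rho(X)^2\ge\ell^2+F/20$.

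*Proof.* Let $m_\perp,g_\perp,W_\perp$ be the contributions of the last $p$ coordinates. The first coordinate contributes $4\Delta\ell$ to $m$, $\pm2\Delta$ to $g$, and $0$ to $W$. At $s=2\Delta/\ell$, this gives
$$\phi(s)=\ell^2+\frac{m_\perp-g_\perp^\top(W_\perp+sI)^{-1}g_\perp}{s}.$$

By the formulas in the proof of Lemma C.1, $m_\perp$ has mean $\frac F2(1+O(\nu))$ and $|g_\perp|^2$ has mean $F(1+O(\nu))$. Both are Gaussian quadratic forms with variance $O(F)$. Also $\|W_\perp\|\le0.1$. So for large $A$ and $\Delta_0$, with probability at least $0.95$,
$$m_\perp\ge0.49F,\qquad|g_\perp|^2\le1.01F,\qquad3.9\le s\le4.1.$$
On this event ELLIPS predicts the true class, and
$$\rho(X)^2\ge\phi(s)\ge\ell^2+\frac{0.49-1.01/3.8}{4.1}F\ge\ell^2+\frac F{20}.\qquad∎$$

**Lemma F.2.** Let $\pi_k$ be the conditional law of $X_\perp$ for a new point of class 2, given $k$ samples from that class, with $E$ drawn as above. Then
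$$\mathbb E\,\mathrm{KL}\big(\pi_n\,\|\,\mathcal N(0,I)\big)\le C(n+d)F^2/d^2.$$

*Proof.* Put $a_k=\mathbb E\,\mathrm{KL}(\pi_k\|\mathcal N(0,I))$. By exchangeability and convexity, $a_k$ is nondecreasing. By the chain rule, $\sum_{k<2n}a_k$ is the KL divergence of the joint law of $2n$ such vectors from $\mathcal N(0,I)^{\otimes2n}$. Using $\mathrm{KL}\le\log(1+\chi^2)$ and (F4),
$$na_n\le\log\mathbb E\det(I-EE')^{-n}.$$

The power series of the logarithm gives $-\log\det(I-EE')\le\operatorname{tr}(EE')+p\nu^4$. For fixed $E'$, the function $O\mapsto\operatorname{tr}(EE')$ has mean zero and is $2\nu^2\sqrt p$-Lipschitz in the Frobenius norm.

A centered $L$-Lipschitz function $f$ on $SO(p)$ satisfies $\mathbb Ee^{tf}\le e^{Ct^2L^2/p}$ (Meckes, 2019, Chapter 5). Therefore $na_n\le Cn^2\nu^4+np\nu^4$. The lemma follows from $\nu^2\le2F/d$. ∎

*Proof of the lower bound.* Suppose that a learner meets Definition 2.3 with $n\le c_3d^2/F$, for a small constant $c_3$. By Lemma F.1, for each class $y$, the following event has probability at least $0.85$:
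$$0<\ell\le0.6\Delta,\quad\text{and}\quad\hat f(X+h)=y\ \text{ whenever }|h|<\sqrt{\ell^2+F/20}-\epsilon.$$
This event is determined by $\hat f$ and the test point. Its probability is therefore unchanged if we draw the test point from its conditional law given the training data and the class.

Talagrand's inequality (1996) states that any law $\pi$ can be coupled with $\mathcal N(0,I)$ at mean squared distance at most $2\,\mathrm{KL}(\pi\|\mathcal N(0,I))$. Given the training data, use it to couple the last $p$ coordinates of a point $X$ of class 1 and a point $X'$ of class 2. Set $X_1'=\Delta-X_1$, so that both points have the same $\ell$.

By Lemma F.2 and $F/d\le1/\Delta$,
$$\mathbb E|X_\perp-X'_\perp|^2\le C(c_3+1/\Delta)F\le F/1000.$$
So with positive probability, both events above occur and $|X_\perp-X'_\perp|^2\le F/10$. The midpoint of $X$ and $X'$ is then within $\sqrt{\ell^2+F/40}$ of each of them. For $A>80$,
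$$\sqrt{\ell^2+F/20}-\sqrt{\ell^2+F/40}\ge\frac F{80\Delta}>\epsilon.$$
Thus $\hat f$ assigns both labels to the midpoint, which is impossible. We conclude that $n>c_3d^2/(A\epsilon\Delta)$. ∎
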